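# A TOTALLY ASYNCHRONOUS OUTER APPROXIMATION METHOD FOR GENERALIZED EQUILIBRIUM PROBLEMS, FIXED POINT PROBLEMS AND VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peng and Yao proved strong convergence of a hybrid extragradient method for a system consisting of a generalized equilibrium problem, a fixed point problem and a variational inequality in a Hilbert space. Under their hypotheses on the mappings and parameters, we treat countably many such systems with a common solution, processed in an arbitrary order and at outdated iterates. With three half-spaces per projection instead of two, the iterates converge strongly to the nearest common solution whenever every system is evaluated at arbitrarily late iterates. No bound on gaps or delays is needed. We also find the limits of the method with two half-spaces. If every system is read and processed within each of consecutive blocks of lengths $l_k$, its convergence is guaranteed if and only if $\sum 1/l_k=\infty$. Even without delays, it can fail to converge weakly for four nonexpansive mappings with a common fixed point, each used infinitely often.

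**Key words:** *generalized equilibrium problem, hybrid method, extragradient method, asynchronous iteration, unrestricted product, strong convergence*

**Mathematics Subject Classification:** *47J25, 47H09, 49J40, 65Y05*

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Given $F:C\times C\to\mathbf R$ and $B:H\to H$, the generalized equilibrium problem asks for $w\in C$ with
$$F(w,y)+\langle Bw,y-w\rangle\ge0\qquad\forall y\in C. \tag{1.1}$$
We write $GEP(F,B)$ for its solution set. With $F=0$ and a mapping $A:C\to H$ in place of $B$, (1.1) is a variational inequality, whose solution set is written $VI(C,A)$. The fixed point set of $S:C\to C$ is written $Fix(S)$.

Peng and Yao [18] combined the hybrid method of Haugazeau [12] with the extragradient method of Korpelevich [15]; see also Nadezhkina and Takahashi [17]. Their scheme starts from $x_1=x$ and reads
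$$\begin{cases}
u_n=T_{r_n}(x_n-r_nBx_n),\qquad y_n=P_C(u_n-\lambda_nAu_n),\\
z_n=\alpha_nx_n+(1-\alpha_n)SP_C(u_n-\lambda_nAy_n),\\
C_n=\{z:\|z_n-z\|\le\|x_n-z\|\},\qquad Q_n=\{z:\langle x_n-z,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x,
\end{cases}\tag{1.2}$$
where $T_r$ is the resolvent of $F$. Under the hypotheses recalled in Section 2, they showed that $\{x_n\}$ converges strongly to the projection of $x$ onto $Fix(S)\cap VI(C,A)\cap GEP(F,B)$. Every mapping is evaluated in every step, starting from the newest iterate. When many problems are shared among processors of different speeds, the results arrive instead in an uncontrolled order and refer to old iterates.

Earlier work deals with this in two ways. The first keeps two half-spaces and restricts the schedule. Combettes [5] and Bauschke and Combettes [2] treated countable families in which each index recurs with bounded gaps. Combettes and Eckstein [6] allowed bounded gaps and bounded delays, and Madariaga [16] recently developed a stochastic Haugazeau method. The second way keeps all previous half-spaces, as in the shrinking projection method [20]. Uba [22] used it for countably many equilibrium problems and variational inequalities, each visited infinitely often. The number of constraints in each projection then grows without bound. Outside the hybrid framework, Hannah and Yin [11] obtained weak convergence results with unbounded delays, under conditions linking the delays and the step sizes.

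In this paper we remove both restrictions. For systems that satisfy the hypotheses of [18] and have a common solution, we prove the following.

1. One additional half-space gives strong convergence for every schedule that evaluates each system at arbitrarily late iterates. This condition on the schedule is also necessary (Theorem 3.1). Every result is used when it arrives, so no waiting is involved. For one system without delay, the scheme is exactly (1.2).
2. Without the additional half-space, blocks of lengths $l_k$ in which every system is read and processed guarantee convergence exactly when $\sum1/l_k=\infty$ (Theorem 3.2). For finitely many systems, gaps and delays of order $\sqrt{n\log n}$ are harmless, while delays of order $\sqrt n\,\log n$ can cause divergence in $\mathbf R^3$.
3. Without the additional half-space, an unrestricted order alone can destroy even weak convergence, for four nonexpansive mappings (Theorem 3.3).

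The third result needs the most work. It also gives three firmly nonexpansive mappings with a common fixed point and an unrestricted product that does not converge weakly. By contrast, weak convergence holds for finitely many orthogonal projections [1] and for three metric projections with a common fixed point [8]. Our mappings are not claimed to be projections.

Several ideas are borrowed. Total asynchronism and the division of time into rounds are classical [3]. The condition $\sum1/l_k=\infty$ is the quasi-cyclic rule of Tseng and Bertsekas [21]. Leading an orbit slowly along a sphere is the idea behind the counterexamples to norm convergence in [9, 13, 14]. Prescribing an orbit and then extending the mapping goes back to [9].

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $t_+=\max\{t,0\}$. The metric projection onto a nonempty closed convex set $D$ is characterized by
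$$w=P_Dx\iff w\in D\ \text{ and }\ \langle w-z,x-w\rangle\ge0\quad\forall z\in D. \tag{2.1}$$
We use two standard facts on nonexpansive mappings [10]. First, if $S:C\to C$ is nonexpansive, $v_n\rightharpoonup w$ and $v_n-Sv_n\to0$, then $Sw=w$. Second, by the Kirszbraun–Valentine theorem, a nonexpansive mapping from any subset of $H$ into $H$ has a nonexpansive extension to $H$.

The conditions on $F$ are the usual ones:

(A1) $F(u,u)=0$ for $u\in C$;

(A2) $F(u,v)+F(v,u)\le0$ for $u,v\in C$;

(A3) $\limsup_{t\downarrow0}F(u+t(w-u),v)\le F(u,v)$ for $u,v,w\in C$;

(A4) $F(u,\cdot)$ is convex and lower semicontinuous for $u\in C$.

A *system* is a tuple $(C,F,A,B,S)$ in which $F$ satisfies (A1)–(A4), $A:C\to H$ is monotone and $L$-Lipschitz, $S:C\to C$ is nonexpansive, and $B:H\to H$ satisfies $\langle Bu-Bv,u-v\rangle\ge\beta\|Bu-Bv\|^2$ with $\beta>0$. Its *solution set* is $Fix(S)\cap VI(C,A)\cap GEP(F,B)$, and its *parameter range* is
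$$\Lambda=(0,2\beta)\times(0,1/L)\times[0,1).$$
We take $B$ on all of $H$ because the iterates of (1.2) may leave $C$. If $B$ is given only on $C$, one extends the nonexpansive mapping $\mathrm{Id}-2\beta B$. A *fixed point system* is one with $C=H$, $F=0$ and $A=B=0$.

We shall use Minty's description of the solutions:
$$GEP(F,B)=\{w\in C:F(q,w)+\langle Bq,w-q\rangle\le0\ \ \forall q\in C\}. \tag{2.2}$$
The inclusion "$\subset$" follows from monotonicity. For the converse, put $G(q,w)=F(q,w)+\langle Bq,w-q\rangle$ and $q_t=w+t(q-w)$. Then $0=G(q_t,q_t)\le tG(q_t,q)$ by convexity, and we divide by $t$ and let $t\downarrow0$. The same description holds for $VI(C,A)$. In particular, the solution set of a system is closed and convex.

**Lemma 2.1** ([4, 7]). *Let $F$ satisfy (A1)–(A4) and let $r>0$. For each $v\in H$ there is exactly one $u=T_rv\in C$ with $F(u,q)+\frac1r\langle q-u,u-v\rangle\ge0$ for all $q\in C$. Moreover, $\|T_rv-T_rv'\|^2\le\langle T_rv-T_rv',v-v'\rangle$.*

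The next lemma isolates what we need from the argument of [18].

**Lemma 2.2.** *Consider a system with solution set $\Omega\ne\emptyset$. Let $v_n\in H$, let $(r_n,\lambda_n,\alpha_n)$ stay in a compact subset of $\Lambda$, and put*
$$u_n=T_{r_n}(v_n-r_nBv_n),\quad y_n=P_C(u_n-\lambda_nAu_n),\quad t_n=P_C(u_n-\lambda_nAy_n),$$
*and $z_n=\alpha_nv_n+(1-\alpha_n)St_n$.*

*(1) For $p\in\Omega$, the numbers $\|u_n-p\|$, $\frac12\|y_n-p\|$ and $\|z_n-p\|$ are at most $\|v_n-p\|$.*

*(2) If $v_n\rightharpoonup w$ and $z_n-v_n\to0$, then $w\in\Omega$.*

*Proof.* Let $g=Bv_n-Bp$. Since $p=T_{r_n}(p-r_nBp)$, Lemma 2.1 gives
$$2\langle u_n-p,u_n-v_n\rangle\le-2r_n\langle g,u_n-p\rangle\le-2r_n\beta\|g\|^2+2r_n\|g\|\|v_n-u_n\|\le\frac{r_n}{2\beta}\|v_n-u_n\|^2.$$
Thus $\|u_n-p\|^2\le\|v_n-p\|^2-(1-\frac{r_n}{2\beta})\|v_n-u_n\|^2$. The extragradient inequality [18, (3.2)] states that
$$\|t_n-p\|^2\le\|u_n-p\|^2-(1-\lambda_n^2L^2)\|u_n-y_n\|^2.$$
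Consequently,
$$\|z_n-p\|^2\le\|v_n-p\|^2-(1-\alpha_n)\Big[\big(1-\tfrac{r_n}{2\beta}\big)\|v_n-u_n\|^2+(1-\lambda_n^2L^2)\|u_n-y_n\|^2\Big]. \tag{2.3}$$
Also $p=P_C(p-\lambda_nAp)$, so $\|y_n-p\|\le2\|u_n-p\|$. This proves (1).

Under the hypotheses of (2), inequality (2.3) gives $v_n-u_n\to0$ and $u_n-y_n\to0$. Further, $\|t_n-y_n\|\le\|u_n-y_n\|$ and $St_n-v_n=(z_n-v_n)/(1-\alpha_n)\to0$. Hence $t_n\rightharpoonup w\in C$ and $t_n-St_n\to0$, so $w\in Fix(S)$. For $q\in C$, the definition of $u_n$ and monotonicity give
$$F(q,u_n)+\langle Bq,u_n-q\rangle\le\Big\langle Bv_n-Bu_n+\frac{u_n-v_n}{r_n},\,q-u_n\Big\rangle\to0.$$
By (A4) and (2.2), $w\in GEP(F,B)$. The same argument with $(0,A,\lambda_n,u_n,y_n)$ in place of $(F,B,r_n,v_n,u_n)$ gives $w\in VI(C,A)$. □

The remaining three lemmas build the orbit used in Theorem 3.3. They are not needed for Theorems 3.1 and 3.2.

**Lemma 2.3.** *There are an integer $n_0$ and, for $n\ge n_0$, real numbers $t_n,\kappa_n$ and vectors $b_n,v_n$ in real Hilbert spaces such that $t_n\to\infty$, $0<h_n:=t_{n+1}-t_n\le\frac13$, and for $n,j\ge n_0$,*
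$$\langle b_{n+1}-b_n,b_j-b_{n+1}\rangle\ge h_n(t_{n+1}-t_j)_+-\kappa_n\quad\text{if } j\equiv n\text{ or }n+1\ (\mathrm{mod}\ 3), \tag{2.4}$$
$$\langle v_{n+1}-v_n,v_j-v_{n+1}\rangle=\langle v_{n+1}-v_n,-v_{n+1}\rangle\ge\kappa_n\quad\text{if } j\ge n+2. \tag{2.5}$$

*Proof.* For $n\ge3$ put $t_n=\log\log n$ and $\varepsilon_n=3/(\sqrt n\log n)$. Then $h_n\le1/(n\log n)\le\frac13$ and $\sum\varepsilon_n^2<\infty$. Let $\omega=e^{2\pi\mathrm i/3}$. In the complex $L^2$ space on $(0,\infty)$ with the real inner product $\operatorname{Re}\int_0^\infty f\bar g\,e^{-\xi}d\xi$, define
$$b_n(\xi)=\varepsilon_n\omega^nn^{-\mathrm i\xi}.$$
Write $s=\log(n/j)$ and $s'=\log((n+1)/j)$. Integration gives $\langle b_n,b_j\rangle=\varepsilon_n\varepsilon_j\operatorname{Re}\frac{\omega^{n-j}}{1+\mathrm is}$, and so
$$\langle b_{n+1}-b_n,b_j\rangle=\varepsilon_n\varepsilon_j\operatorname{Re}\frac{\omega^{n-j}(\omega\nu-1)}{1+\mathrm is},\qquad \nu=\frac{\varepsilon_{n+1}}{\varepsilon_n}\cdot\frac{1+\mathrm is}{1+\mathrm is'}.$$
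Since $|s-s'|\le1/n$, we can fix $n_0\ge3$ such that $|\nu-1|\le\frac1{10}$ for all $n\ge n_0$ and all $j$. For $j\le n$ we also have
$$h_n(t_{n+1}-t_j)\le\frac{s+1}{n\log n\log j}=\frac{\varepsilon_n\varepsilon_j}{9}(s+1)e^{-s/2}. \tag{2.6}$$

Let $j\equiv n$ or $n+1$. Then $\omega^{n-j}(\omega-1)=\pm\frac32+\frac{\sqrt3}2\mathrm i$. If $s\ge7$, it follows that
$$\langle b_{n+1}-b_n,b_j\rangle\ge\varepsilon_n\varepsilon_j\frac{\frac{\sqrt3}2s-\frac32-\frac{1+s}{10}}{1+s^2}\ge\frac{\varepsilon_n\varepsilon_j}{4s}\ge h_n(t_{n+1}-t_j).$$
The last step uses (2.6) and the bound $4s(s+1)e^{-s/2}\le9$ for $s\ge7$.

If $s<7$, then $\varepsilon_j\le K\varepsilon_n$ with $K=8e^{7/2}$. Hence $|\langle b_{n+1}-b_n,b_j\rangle|\le2K\varepsilon_n^2$, and (2.6) gives $h_n(t_{n+1}-t_j)_+\le K\varepsilon_n^2$. In both cases $\langle b_{n+1}-b_n,b_{n+1}\rangle\le2\varepsilon_n^2$. So (2.4) holds with $\kappa_n=(3K+2)\varepsilon_n^2$.

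Finally, take an orthonormal sequence $\{f_l\}$ and put $v_n=K'\sum_{l\ge n}\varepsilon_l(f_l+f_{l+1})$. Both inner products in (2.5) equal $K'^2\varepsilon_n\varepsilon_{n+1}$. This is at least $\kappa_n$ for all $n$ if $K'$ is large. □

**Lemma 2.4.** *There are unit vectors $a_0,a_1,\dots$ in a separable real Hilbert space $E$ and numbers $0=\varphi_0<\varphi_1<\dots\le1$ with the following properties.*

*(1) All inner products $\langle a_q,a_{q'}\rangle$ are positive, $a_q\ne a_{q+1}$, and $\langle a_q,a_0\rangle$ has no limit.*

*(2) If $q'>q$, $q'\equiv q\pmod 3$ and $a\in\{a_{q'},a_{q'+1}\}$, then*
$$\langle a_q,a\rangle-\langle a_q,a_{q+1}\rangle\langle a_{q+1},a\rangle\le\tfrac1{128}(\varphi_{q+1}-\varphi_q)(\varphi_{q'}-\varphi_{q+1}). \tag{2.7}$$

*Proof.* We use the objects of Lemma 2.3. For $k\ge1$ put $\eta_k=2^{-k-2}$, and choose $R_k\ge k$ with
$$(R_k+1)^2e^{-R_k^2/2}\le\eta_k\eta_{k+1}/128. \tag{2.8}$$
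Since $t_n\to\infty$ and $h_n\le\frac13$, there are integers $n_0<K_1<L_1<N_1<K_2<\cdots$ such that
$$t_{L_k}-t_{K_k}\ge R_k,\qquad R_k\le t_{N_k}-t_{L_k}\le R_k+1,\qquad N_k+1\equiv n_0\pmod3.$$
Let $e_0,e_1,\dots$ be orthonormal. Let $\{v_n^k\}_n$, $k\ge1$, be copies of $\{v_n\}$ in mutually orthogonal spaces. For $n_0\le n\le N_k$ define, in an orthogonal direct sum,
$$w_n^k=t_{\min\{n,K_k\}}e_0+(t_n-t_{L_k})_+e_k,\qquad Z_n^k=(w_n^k,b_n,v_n^k).$$
Number the pairs $(k,n)$ lexicographically by $q=0,1,\dots$. Then $q\equiv n-n_0\pmod 3$.

The Gaussian kernel on a Hilbert space is positive definite [19]. So there is a mapping $\Phi$ into a real Hilbert space with $\langle\Phi(Z),\Phi(Z')\rangle=e^{-\|Z-Z'\|^2/2}$. If $q$ corresponds to $(k,n)$, put $a_q=\Phi(Z_n^k)$ and
$$\varphi_{q+1}-\varphi_q=\begin{cases}\eta_k,&n=n_0\text{ or }n=N_k,\\ \eta_k/N_k,&n_0<n<L_k,\\ \eta_kh_n/(R_k+1),&L_k\le n<N_k.\end{cases}$$
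These increments add up to at most $\sum4\eta_k=1$. Let $E$ be the closed span of the $a_q$. Consecutive points $Z_n^k$ differ in their third components. The distance $\|Z_{n_0}^k-Z_{n_0}^1\|$ is constant for $k\ge2$, while $\|Z_{N_k}^k-Z_{n_0}^1\|\ge R_k\to\infty$. This proves (1).

For (2), let $q$ correspond to $(k,n)$, let $a=\Phi(Z_j^{k'})$, and denote the left side of (2.7) by $\Delta$.

If $n=N_k$, then $k'>k$, and the $e_k$-coordinates show that $\Delta\le\langle a_q,a\rangle\le e^{-R_k^2/2}$. The right side of (2.7) is at least $\eta_k\eta_{k+1}/128$, so (2.8) applies.

Now let $n<N_k$, and put $X=\langle Z_{n+1}^k-Z_n^k,Z_j^{k'}-Z_{n+1}^k\rangle$. Expanding the squared distances gives
$$\Delta=\langle a_q,a\rangle(1-e^X)\le-\langle a_q,a\rangle X.$$
We have $j\equiv n$ or $n+1\pmod 3$. Moreover, either $k'>k$, or $k'=k$ and $j\ge n+3$. By (2.4) and (2.5),
$$X\ge\langle w_{n+1}^k-w_n^k,w_j^{k'}-w_{n+1}^k\rangle+h_n(t_{n+1}-t_j)_+. \tag{2.9}$$
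If $k'=k$, the first term is nonnegative, because the coordinates of $w_n^k$ are nondecreasing in $n$. If $k'>k$, the first term equals
$$\begin{cases}h_n(t_{\min\{j,K_{k'}\}}-t_{n+1}),&n<K_k,\\0,&K_k\le n<L_k,\\-h_n(t_{n+1}-t_{L_k}),&n\ge L_k.\end{cases}$$
Therefore $X\ge0$, and so $\Delta\le0$, except possibly when $k'>k$, $n\ge L_k$ and $j>L_k$.

In that case $X\ge-h_n(R_k+1)$. The $e_0$-coordinates of $w_n^k$ and $w_j^{k'}$ differ by at least $t_{L_k}-t_{K_k}\ge R_k$. Hence, by (2.8),
$$\Delta\le h_n(R_k+1)e^{-R_k^2/2}\le\tfrac1{128}(\varphi_{q+1}-\varphi_q)\eta_{k+1}.$$
The index of $(k,N_k)$ lies strictly between $q$ and $q'$, so $\varphi_{q'}-\varphi_{q+1}\ge\eta_k$. This proves (2.7). □

**Lemma 2.5.** *There are a bounded sequence $\{y_n\}_{n\ge0}$ in a separable real Hilbert space $Y$ and labels $\chi(n)\in\{1,2,3\}$, each occurring infinitely often, such that $\{y_n\}$ does not converge weakly and the increments $d_n=y_{n+1}-y_n$ satisfy*
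$$\langle d_n,y_{n+1}\rangle=0, \tag{2.10}$$
$$\langle d_n,y_{j+1}\rangle\ge0\quad\text{and}\quad\langle d_n,y_{j+1}\rangle+\langle d_j,y_{n+1}\rangle\ge0\qquad\text{if } n<j,\ \chi(n)=\chi(j). \tag{2.11}$$

*Proof.* Use Lemma 2.4 and let $Y=E\oplus\mathbf C$, with $\mathbf C$ regarded as a real plane. Let $\theta_q\in(0,\pi/2)$ be the angle between $a_q$ and $a_{q+1}$, and let $\delta_q=\varphi_{q+1}-\varphi_q$. For $0\le s\le1$ put
$$\gamma_q(s)=\frac{\sin((1-s)\theta_q)a_q+\sin(s\theta_q)a_{q+1}}{\sin\theta_q},\qquad \tau_q(s)=\frac{\cos(s\theta_q)a_{q+1}-\cos((1-s)\theta_q)a_q}{\sin\theta_q},$$
and $\zeta_q(s)=e^{\mathrm i(\varphi_q+s\delta_q)}$. Thus $\gamma_q$ is an arc of a great circle and $\tau_q$ is its unit tangent. Choose integers $M_q\ge2^{q+3}$ recursively so that
$$\frac3{M_{q'}}\le\frac{\delta_q\delta_{q+1}}{32M_q}\qquad\text{for all }q<q'. \tag{2.12}$$

Start from $y_0=(a_0,1)$ and proceed in stages $q=0,1,\dots$. Stage $q$ has $M=M_q$ steps, all labelled $1+(q\bmod3)$. For $s=1/M,2/M,\dots,1$, the step is
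$$\big(\rho\,\gamma_q(s-\tfrac1M),\ \rho'\zeta_q(s-\tfrac1M)\big)\longmapsto\big(\rho\cos\tfrac{\theta_q}M\,\gamma_q(s),\ \rho'\cos\tfrac{\delta_q}M\,\zeta_q(s)\big),$$
where $\rho,\rho'$ are the current norms of the two components. These norms decrease and stay in $[\frac12,1]$, since $\sum_q\pi^2/(8M_q)<\frac12$. By Lemma 2.4(1), $\{y_n\}$ does not converge weakly. The increment of the step is
$$d_n=\big(\rho\sin\tfrac{\theta_q}M\,\tau_q(s),\ \rho'\sin\tfrac{\delta_q}M\,\mathrm i\zeta_q(s)\big),$$
which gives (2.10).

Suppose first that steps $n<j$ belong to the same stage $q$. Throughout this stage $d_n=Jy_{n+1}$, where $J$ acts on each of the two planes as a quarter turn, multiplied by $\tan(\theta_q/M_q)$ and $\tan(\delta_q/M_q)$ respectively. As $J$ is skew, the sum in (2.11) is zero. In each plane $y_{j+1}$ is ahead of $y_{n+1}$ by an angle less than $\pi/2$, so $\langle d_n,y_{j+1}\rangle\ge0$.

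Suppose next that they belong to stages $q<q'$ with $q\equiv q'\pmod 3$. Put $g=\varphi_{q'}-\varphi_{q+1}\ge\delta_{q+1}$. For $a\in\{a_{q'},a_{q'+1}\}$, positivity of the inner products and (2.7) give
$$\langle\tau_q(s),a\rangle\ge\frac{\cos\theta_q\langle a_{q+1},a\rangle-\langle a_q,a\rangle}{\sin\theta_q}\ge-\frac{\delta_qg}{128\sin\theta_q}.$$
Each point of $\gamma_{q'}$ is a combination of these two vectors with coefficients in $[0,1]$. Since $\theta_q/\sin\theta_q\le2$, the first components contribute at least $-\delta_qg/(32M_q)$ to $\langle d_n,y_{j+1}\rangle$. The second components contribute at least $\frac14\sin(\delta_q/M_q)\sin g\ge\delta_qg/(16M_q)$. Hence
$$\langle d_n,y_{j+1}\rangle\ge\frac{\delta_q\delta_{q+1}}{32M_q}.$$
On the other hand, $|\langle d_j,y_{n+1}\rangle|\le(\theta_{q'}+\delta_{q'})/M_{q'}\le3/M_{q'}$. Now (2.12) gives (2.11). □

## 3 Strong Convergence Theorem

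We begin with the convergence theorem for three half-spaces. We then determine what remains true for two, and finish with some corollaries.

Let $I=\{1,\dots,m\}$ or $I=\{1,2,\dots\}$. For $i\in I$, let $(C^i,F^i,A^i,B^i,S^i)$ be a system with resolvents $T^i_r$, solution set $\Omega_i$ and parameter range $\Lambda_i$.

A *schedule* is a sequence of pairs $(i(n),\pi(n))$ with $i(n)\in I$ and $1\le\pi(n)\le n$. Step $n$ uses system $i(n)$, evaluated at the iterate $x_{\pi(n)}$. The schedule is *fair* if
$$\sup\{\pi(n):i(n)=i\}=\infty\qquad\text{for every }i\in I.$$
Parameters $(r_n,\lambda_n,\alpha_n)$ are *admissible* if, for each $i$, those with $i(n)=i$ stay in a compact subset of $\Lambda_i$. No uniformity in $i$ is required.

We divide the steps into rounds. Put $I_k=I$ if $I$ is finite, and $I_k=\{1,\dots,k\}$ otherwise. Let $s_1=1$. Given $s_k$, let $s_{k+1}$ be the least integer such that every $i\in I_k$ has a step $n$ with $i(n)=i$ and
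$$s_k\le\pi(n)\le n<s_{k+1}. \tag{3.1}$$
If there is no such integer, put $s_{k+1}=\infty$. This does not happen for a fair schedule. Set $s(n)=s_k$ for $s_k\le n<s_{k+1}$. The value $s(n)$ depends only on the steps before $n$, so the schedule need not be known in advance.

**Theorem 3.1.** *Suppose that $\Omega=\bigcap_{i\in I}\Omega_i\ne\emptyset$ and that the parameters are admissible. Let $x_1=x\in H$ and, with $i=i(n)$,*
$$\begin{cases}
u_n=T^i_{r_n}(x_{\pi(n)}-r_nB^ix_{\pi(n)}),\\
y_n=P_{C^i}(u_n-\lambda_nA^iu_n),\\
z_n=\alpha_nx_{\pi(n)}+(1-\alpha_n)S^iP_{C^i}(u_n-\lambda_nA^iy_n),\\
C_n=\{z\in H:\|z_n-z\|\le\|x_{\pi(n)}-z\|\},\\
Q_n=\{z\in H:\langle x_n-z,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n\cap Q_{s(n)}}x.
\end{cases}\tag{3.2}$$

*(1) If the schedule is fair, then $x_n\to w=P_\Omega x$. If also $\pi(n)\to\infty$, then $u_n,y_n,z_n\to w$.*

*(2) For a fair schedule, let $\varrho_k$ be the largest residual $\|z_n-x_{\pi(n)}\|$ among the steps satisfying (3.1). Then $\sum_k\varrho_k^2\le16\|w-x\|^2$.*

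*(3) For every schedule that is not fair, there are systems with $\Omega\neq\emptyset$, admissible parameters and a starting point for which $x_n\not\to P_\Omega x$.*

*Proof.* By Lemma 2.2(1), $\Omega\subset C_n$. We have $Q_1=H$. If $\Omega\subset Q_j$ for all $j\le n$, then $x_{n+1}$ is the projection of $x$ onto a closed convex set containing $\Omega$, and (2.1) gives $\Omega\subset Q_{n+1}$. So the scheme is well defined and $\Omega\subset Q_n$ for all $n$.

Put $D_n=\|x_n-x\|^2$. The definition of $Q_n$ gives
$$\|z-x_n\|^2\le\|z-x\|^2-D_n\qquad\forall z\in Q_n. \tag{3.3}$$
Taking $z=x_{n+1}$ and $z=w$, we obtain
$$\|x_{n+1}-x_n\|^2\le D_{n+1}-D_n,\qquad\|w-x_n\|^2\le\|w-x\|^2-D_n. \tag{3.4}$$
Thus $\{D_n\}$ is nondecreasing and bounded by $\|w-x\|^2$.

Let the schedule be fair, and put
$$\epsilon_k=\max\{\|x_n-x_{s_k}\|:s_k\le n\le s_{k+1}\}.$$
All these iterates lie in $Q_{s_k}$. Hence (3.3) gives
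$$\epsilon_k^2\le D_{s_{k+1}}-D_{s_k}, \tag{3.5}$$
however long the round is. If $n$ satisfies (3.1), then $x_{n+1}\in C_n$ implies
$$\|z_n-x_{\pi(n)}\|\le2\|x_{n+1}-x_{\pi(n)}\|\le4\epsilon_k. \tag{3.6}$$
Summing (3.5) proves (2) and shows that $\epsilon_k\to0$.

Choose a subsequence of the indices $k$ along which $x_{s_k}\rightharpoonup\bar w$, and fix $i\in I$. For every large $k$ there is a step $n_k$ satisfying (3.1) with $i(n_k)=i$. Along the subsequence, $x_{\pi(n_k)}\rightharpoonup\bar w$ and, by (3.6), $z_{n_k}-x_{\pi(n_k)}\to0$. Lemma 2.2(2) gives $\bar w\in\Omega_i$. As $i$ was arbitrary, $\bar w\in\Omega$. Therefore
$$\|w-x\|^2\le\|\bar w-x\|^2\le\lim_nD_n,$$
and (3.4) gives $x_n\to w$. The rest of (1) follows from Lemma 2.2(1) with $p=w$.

For (3), choose $i$ and $N$ such that $\pi(n)\le N$ whenever $i(n)=i$. Take fixed point systems on $H=\mathbf R$ with $S^i=0$ and $S^j=\mathrm{Id}$ for $j\ne i$. Let $x=1$ and $\alpha_n=0$. Then $x_{n+1}=\min\{x_n,x_{\pi(n)}/2\}$ if $i(n)=i$, and $x_{n+1}=x_n$ otherwise. So $x_n\ge x_N/2>0$ for all $n$, whereas $\Omega=\{0\}$. □

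We now omit the third half-space. By the *two-half-space scheme* we mean (3.2) with its last line replaced by
$$x_{n+1}=P_{C_n\cap Q_n}x.$$
In the examples below $x=0$, and we use the following consequence of (2.1).

(H) Let $C_n=\{z:\langle z,g\rangle\ge b\}$. If $x^+$ is a nonnegative combination of $x_n$ and $g$, with $\langle x^+,g\rangle=b$ and $\langle x^+,x_n\rangle=\|x_n\|^2$, then $P_{C_n\cap Q_n}0=x^+$.

Given positive integers $l_1,l_2,\dots$, cut $\{1,2,\dots\}$ into consecutive blocks $J_k$ of lengths $l_k$. A schedule is *subordinate* to $\{l_k\}$ if, for each $i$ and all large $k$, there is $n\in J_k$ with $i(n)=i$ and $\pi(n)\in J_k$.

**Theorem 3.2.** *(1) Suppose that $\sum1/l_k=\infty$. If $\Omega\ne\emptyset$, the parameters are admissible and the schedule is subordinate to $\{l_k\}$, then the two-half-space scheme satisfies $x_n\to P_\Omega x$.*

*(2) Suppose that $\sum1/l_k<\infty$. Then there are a single solvable fixed point system in $\mathbf R^3$, admissible parameters and a schedule subordinate to $\{l_k\}$ for which the two-half-space scheme started at $0$ diverges. Moreover, $\pi(n)\in J_{k-1}\cup J_k$ for $n\in J_k$ and all large $k$.*

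*Proof.* (1) The proof of (3.4) is unchanged. Define $\epsilon_k$ as before, now with $s_k=\min J_k$. By (3.4) and the Cauchy–Schwarz inequality, $\epsilon_k^2\le l_k(D_{s_{k+1}}-D_{s_k})$. Thus $\sum\epsilon_k^2/l_k<\infty$, and so $\liminf\epsilon_k=0$. Choose a subsequence along which $\epsilon_k\to0$ and $x_{s_k}$ converges weakly. Inequality (3.6) and the argument following it apply to this subsequence and give $x_n\to P_\Omega x$.

(2) *The mapping.* Identify $\mathbf R^3$ with $\mathbf R\times\mathbf C$, and let $e=(1,0)$. For a small $a>0$ put $\sigma=\sin^2a$ and
$$g_j=(\cos a,\ e^{2\pi\mathrm ij/5}\sin a),\qquad j\in\mathbf Z/5\mathbf Z.$$
The numbers $c_1=\langle g_j,g_{j+1}\rangle$ and $c_2=\langle g_j,g_{j+2}\rangle$ are positive and satisfy $c_1-c_2\ge\sigma$. Also $\|g_j-g_{j'}\|^2\le4\sigma$. Define
$$S0=2g_0,\qquad S(3e)=3e,\qquad S(\rho g_j)=\rho g_j+\tfrac12g_{j+2}\quad(1\le\rho\le2).$$
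On each of the five segments $S$ is a translation. For $v=\rho g_j$ and $v'=\rho'g_{j'}$ with $j\ne j'$,
$$\|Sv-Sv'\|^2-\|v-v'\|^2\le\rho\big(c_2-\langle g_{j'+2},g_j\rangle\big)+\rho'\big(c_2-\langle g_{j+2},g_{j'}\rangle\big)+\sigma.$$
Each bracket is zero or at most $-\sigma$. The first vanishes only if $j'=j+1$, and the second only if $j=j'+1$. They cannot both vanish, so the right side is nonpositive. For pairs of distinct points involving $0$ or $3e$, the nonexpansive inequality is strict at $a=0$, uniformly in $\rho$, and hence holds for small $a$. Extend $S$ to a nonexpansive mapping of $\mathbf R^3$.

If $x_{\pi(n)}=\rho g_j$ with $1\le\rho\le2$, then
$$C_n=\{z:\langle z-x_{\pi(n)},g_{j+2}\rangle\ge b_n\},\qquad b_n=(1-\alpha_n)/4. \tag{3.7}$$
Every depth $b_n\in[\sigma,\frac14]$ is obtained from some $\alpha_n\in[0,1-4\sigma]$.

*The orbit.* A *turn by $\phi$ towards $g_j$* means rotating the current point by the angle $\phi$ towards $g_j$ and dividing its norm by $\cos\phi$. Let $x_1=0$ and $x_2=g_0$. Three single turns lead to points $x_3,x_4,x_5$ on the rays of $g_2,g_4,g_1$. The orbit then rests until the start of a block from which on all $l_k\ge2$. In each of the remaining blocks $J_k$, it starts on the ray of some $g_j$, makes $l_k-1$ equal turns to reach the ray of $g_{j+1}$, and rests for one step.

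The squares of all turning angles add up to at most $4a^2(3+2\sum1/l_k)$, and all directions stay within the angle $a$ of $e$. Hence $\sup_{n\ge2}\|x_n-e\|\to0$ as $a\to0$. Fix $a$ so small that, in addition, $\sigma\le\frac14$ and this supremum is at most $\frac18$. Then $1\le\|x_n\|\le2$ for $n\ge2$. The orbit meets all five rays infinitely often, so it diverges.

*The schedule.* The first step is obtained with $\pi(1)=1$ and $\alpha_1=0$. By (H), each turn is a step of the scheme if the inner normal of $C_n$ is the target vector and the boundary of $C_n$ passes through $x_{n+1}$. The required depth is at most $\|x_{n+1}-x_{\pi(n)}\|\le\frac14$. It remains to choose $\pi(n)$ so that the normal is correct and the depth is at least $\sigma$.

For the three initial turns take $\pi(n)=n$. The depth is $\|x_n\|(1/c_2-c_2)\ge\sigma$. During the initial rest, repeat the last values of $\pi(n)$ and $\alpha_n$.

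For the turns from $g_j$ to $g_{j+1}$, let $x_{\pi(n)}$ be the latest earlier iterate on the ray of $g_{j-1}$. By (3.7) the normal is $g_{j+1}$, and the depth is at least
$$c_1\|x_{n+1}\|-c_2\|x_{\pi(n)}\|\ge\sigma.$$
For the last step of the block take $\pi(n)=\min J_k$ and $b_n=\sigma$. The normal is now $g_{j+2}$. The same estimate shows that $x_n\in C_n$, so $x_{n+1}=x_n$. These last steps make the schedule subordinate to $\{l_k\}$. For large $k$, the block $J_{k-1}$ starts on the ray of $g_{j-1}$, which proves the final assertion. □

The preceding example relies on delays. The next one has no delays and constant parameters.

**Theorem 3.3.** *There are a separable real Hilbert space, four nonexpansive mappings $S^1,\dots,S^4$ on it with a common fixed point, and a sequence $\{i(n)\}$ taking each of the values $1,2,3,4$ infinitely often, with the following property. For the corresponding fixed point systems, the two-half-space scheme with $x=0$, $\pi(n)=n$ and $\alpha_n=0$ does not converge weakly.*

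*Proof.* In this proof $y_n$, $d_n$, $\chi$ and $Y$ are the objects of Lemma 2.5. We first arrange that
$$\langle y_n,y_0\rangle\ge\|y_n\|^2\qquad\text{for infinitely many }n. \tag{3.8}$$
The sequence has two weak cluster points $u\ne u'$. If $\langle y_n,u\rangle$ and $\langle y_n,u'\rangle$ were both nondecreasing, they would converge. This would give $\langle u-u',u\rangle=\langle u-u',u'\rangle=0$, which is impossible. So we may assume that $\langle d_N,u\rangle<0$ for some $N$. After deleting the first $N$ terms, $N=0$.

Replace $y_0$ by $y_1-Md_0$ with $M\ge1$. This multiplies $d_0$ by $M$. Relation (2.10) persists, and so does (2.11), because $\langle d_0,y_{j+1}\rangle\ge0$ whenever $\chi(j)=\chi(0)$. For large $M$ we have $\langle u,y_0\rangle>\sup_{n\ge1}\|y_n\|^2$, which gives (3.8).

For $i=1,2,3$ define
$$R^i(\mu y_n)=\mu(y_n+2d_n)\qquad(\mu\ge0,\ \chi(n)=i).$$
If $\chi(n)=\chi(j)$ and $\mu,\mu'\ge0$, then (2.10) and (2.11) give
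$$\|\mu(y_n+2d_n)-\mu'(y_j+2d_j)\|^2-\|\mu y_n-\mu'y_j\|^2=-4\mu\mu'\big(\langle d_n,y_{j+1}\rangle+\langle d_j,y_{n+1}\rangle\big)\le0.$$
So $R^i$ is well defined and nonexpansive, and $R^i0=0$. Extend it to a nonexpansive mapping of $Y$. On $H=\mathbf R\oplus Y$ put $p_n=(1,y_n)$ and
$$S^i(t,y)=(t,R^iy)\quad(i=1,2,3),\qquad S^4=2P_G-\mathrm{Id},\qquad G=\{z:\langle z,p_0\rangle\ge\|p_0\|^2\}.$$
These four mappings are nonexpansive and fix $(\|p_0\|^2,0)$.

Let $\mu_n=\|p_0\|^2/\|p_n\|^2$ and $\xi_n=\mu_np_n$. A first step with $S^4$ leads from $0$ to $p_0=\xi_0$. Suppose that the current iterate is $\xi_n$ and that $S^{\chi(n)}$ is used. By (2.10), the resulting half-space is $\{z:\langle z,(0,d_n)\rangle\ge0\}$, and $\xi_{n+1}$ lies on its boundary. Moreover,
$$\xi_{n+1}=\frac{\mu_{n+1}}{\mu_n}\xi_n+\mu_{n+1}(0,d_n),\qquad\langle\xi_{n+1},\xi_n\rangle=\mu_n\mu_{n+1}\|p_{n+1}\|^2=\|\xi_n\|^2.$$
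By (H), the next iterate is $\xi_{n+1}$.

Whenever $n$ satisfies (3.8), we have $\xi_n\in G$. At each such point insert one step with $S^4$, which leaves the iterate unchanged. Every mapping is now used infinitely often, and the iterates run through all the $\xi_n$. By (2.10), $\|p_n\|$ decreases to a limit not less than $1$, so $\mu_n$ has a finite positive limit. Since $\{y_n\}$ does not converge weakly, neither does $\{\xi_n\}$. □

We close with three consequences. The first contains [18, Theorem 3.1].

**Corollary 3.4.** *Consider one system with solution set $\Omega\neq\emptyset$ and admissible parameters. If $\pi(n)\to\infty$, then the sequences $\{x_n\},\{u_n\},\{y_n\},\{z_n\}$ generated by (3.2) converge strongly to $P_\Omega x$. For $\pi(n)=n$, the scheme is (1.2).*

*Proof.* The first claim is Theorem 3.1(1). If $\pi(n)=n$, every round has one step, so $Q_{s(n)}=Q_n$. □

**Corollary 3.5.** *Let $I$ be finite, let $\Omega\ne\emptyset$, and let the parameters be admissible. Put $f(n)=K\sqrt{n\log n}$ with $K>0$. Suppose that, for all large $n$, we have $n-\pi(n)\le f(n)$ and every system is used at some step in $[n,n+f(n)]$. Then the two-half-space scheme converges strongly to $P_\Omega x$. With delays $O(\sqrt n\,\log n)$, it can diverge for a single system.*

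*Proof.* For large $s$ we have $f\le2f(s)$ on $[s,s+5f(s)]$. Hence every system is used at some step $n\in[s+2f(s),s+4f(s)+1]$, and this step has $\pi(n)\ge s$. So the schedule is subordinate to the blocks defined recursively by $l_k=1+\lceil5f(\min J_k)\rceil$. For large $k$ and $n\in J_k$ we have $l_k\le6f(n)$. Thus $\sum_k1/l_k=\sum_k\sum_{n\in J_k}l_k^{-2}=\infty$, and Theorem 3.2(1) applies.

For the last claim, use Theorem 3.2(2) with $l_k=\lceil k\log^2(k+1)\rceil$. The elements of $J_k$ have order $k^2\log^2k$, and the delays are eventually at most $l_{k-1}+l_k$. □

**Corollary 3.6.** *There are three firmly nonexpansive mappings $U_1,U_2,U_3$ of a separable real Hilbert space with a common fixed point, and an orbit $y_{n+1}=U_{\chi(n)}y_n$ using each of them infinitely often, that does not converge weakly.*

*Proof.* Take $U_i=\frac12(\mathrm{Id}+R^i)$, with $R^i$ and $\{y_n\}$ as in the proof of Theorem 3.3. □
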